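\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\bs}{\bb{s}}
\newcommand{\bx}{\bb{x}}
\newcommand{\bxi}{\bb{\xi}}
\newcommand{\bd}{\bb{\delta}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
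\newcommand{\ind}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\GM}{\hat{m}^{\mathrm{GM}}_{n,b}}
\allowdisplaybreaks

\title{On the risk of the Dirichlet-kernel Gasser--M\"uller estimator\\
on a simplex of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daayeb, Genest, Khardani, Klutchnikoff and Ouimet expanded the mean integrated squared error (MISE) of the Dirichlet-kernel Gasser--M\"uller estimator on the $d$-dimensional simplex for smoothing parameters $b$ such that $nb^d\to\infty$. This gives the optimal rate $n^{-4/(d+4)}$ for $d\le3$ only. The MISE is expanded here in every dimension under the condition $nb^{d/2}\to\infty$, which is necessary for consistency. The usual two-term formula holds for all admissible partitions if and only if $d\le3$, and for all admissible Voronoi partitions if and only if $d\le7$. On a cubic grid, a third term created by the boundary is computed exactly; it slows the rate to $n^{-8/(3d)}$ for $d\ge9$. Nevertheless, for every $d\ge4$ and every positive continuous design density, an explicit design is given for which the unmodified estimator obeys the two-term formula and attains the optimal rate. When the design is imposed, a local correction has the same effect. Asymptotic normality is extended accordingly.
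\end{abstract}

\section{Introduction}

When the explanatory variables of a regression model are proportions, the regression function is defined on a simplex. A symmetric kernel centered near the boundary of that set puts part of its mass where no observation can lie, and the resulting smoothers are biased there.

Gasser and M\"uller \cite{GM79} proposed to weight each response by the integral of a kernel over a cell surrounding the design point; multivariate versions are treated in \cite{M88,MP93}. On the unit interval, Chen \cite{C00} dealt with the boundary by using a beta kernel in this construction. On the simplex, the same role is played by the Dirichlet kernel, which was studied for density estimation in \cite{OT22}, for Nadaraya--Watson smoothing in \cite{BNE24}, and for local linear smoothing in \cite{GO25}.

The closest earlier work is that of Daayeb, Genest, Khardani, Klutchnikoff and Ouimet \cite{DGKKO}, who defined the Dirichlet-kernel Gasser--M\"uller (D-GM) estimator. For $n$ convex cells of diameter $\OO(n^{-1/d})$ and nearly equal design mass, their Theorem~4.4 states that its mean integrated squared error (MISE) satisfies
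\begin{equation}\label{eq:two.term}
\MISE=b^2G+n^{-1}b^{-d/2}V+\oo(b^2+n^{-1}b^{-d/2})
\end{equation}
with explicit constants $G$ and $V$, provided that $b\to0$ and $n^{-1/d}=\oo(b)$. The minimizer of the right-hand side has order $n^{-2/(d+4)}$, so it meets this proviso only if $d\le3$. Their central limit theorem carries the same restriction, which they regard as a limitation of the estimator. No such restriction appears in the random design result of \cite{GO25} for the local linear smoother.

The difficulty is the error made by treating the regression function as constant on each cell, which is bounded in \cite{DGKKO} by the diameter of the cells. A similar error occurs in nearest-neighbor matching. For random designs, it is known to be of second order under suitable conditions \cite{AI06,VTY25}, and it can be reduced by regression adjustment \cite{AI11,HM24}. Kernel smoothers have also been modified so as to reproduce linear functions \cite{MM97,MS93}. The present problem differs in two respects: there is no randomness in the design over which to average, and near the boundary the Dirichlet kernel can be much thinner than the cells.

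The first aim of this paper is to lift the restriction $d\le3$. Formula \eqref{eq:two.term} is proved, whenever the cell diameters are $\oo(b^{1/2})$, for general partitions if $d\le3$, for Voronoi partitions if $d\le7$, and for a new family of designs if $d\ge4$ is arbitrary. It is also proved for a corrected estimator, with no restriction on the dimension or on the type of partition. The second aim is to show that the bounds $3$ and $7$ cannot be raised, and to find what replaces \eqref{eq:two.term} on a cubic grid.

The estimators and the designs are described in Section~\ref{sec:def}, and the hypotheses in Section~\ref{sec:ass}. Section~\ref{sec:main} contains the results. They are proved in Appendix~\ref{app:proofs} with the help of lemmas collected in Appendix~\ref{app:lemmas}.

\section{Definitions and notations}\label{sec:def}

Let $\Sd=\{\bs\in[0,1]^d:s_1+\dots+s_d\le1\}$. For $\bs\in\Sd$, put $s_0=1-s_1-\dots-s_d$, so that $s_0,\dots,s_d$ are the barycentric coordinates of $\bs$, and let $s_*=\min(s_0,\dots,s_d)$. For $b\in(0,\infty)$, the Dirichlet kernel is the probability density
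\[
\kappa_{\bs,b}(\bx)=\frac{\Gamma(1/b+d+1)}{\prod_{j=0}^d\Gamma(s_j/b+1)}\prod_{j=0}^dx_j^{s_j/b},\qquad\bx\in\Sd,
\]
and $\bxi$ always denotes a random vector with this density.

The observations are $Y_i=m(\bx_i)+\e_i$ for $i\in[n]=\{1,\dots,n\}$. The design points $\bx_i$ are deterministic and may depend on $n$. The errors are centered and uncorrelated, with $\Var(\e_i)=\sigma^2(\bx_i)$. Given cells $B_1,\dots,B_n$ partitioning $\Sd$, the D-GM estimator of \cite{DGKKO} is
\[
\GM(\bs)=\sum_{i=1}^nw_i(\bs)Y_i,\qquad w_i(\bs)=\int_{B_i}\kappa_{\bs,b}(\bx)\,\rd\bx.
\]
The partition is called \emph{Voronoi} if each $B_i$ consists of the points of $\Sd$ for which $\bx_i$ is a nearest design point in the Euclidean norm $\|\cdot\|$. It is called \emph{centroidal} if each $\bx_i$ is the centroid of $B_i$. With $\lambda$ standing for Lebesgue measure, set $T(\bx)=\bx_i$ and $\rho_n(\bx)=n\lambda(B_i)$ for $\bx\in\Int(B_i)$, and
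\[
h=\max_{i\in[n]}\mathrm{diam}(B_i),\qquad r=h^2/b,\qquad R_n=n^{1/2}b^{d/4},\qquad\En=b^2+n^{-1}b^{-d/2}.
\]
The central object of the analysis is the \emph{drift}
\[
\bd(\bs)=\EE\{T(\bxi)-\bxi\}=\sum_{i=1}^nw_i(\bs)\bx_i-\frac{\bs+b\bb{1}}{1+(d+1)b},
\]
where $\bb{1}=(1,\dots,1)^\top$. It involves no unknown quantity. If $f$ is the design density, let
\begin{gather*}
g(\bs)=\sum_{j=1}^d\{1-(d+1)s_j\}\partial_jm(\bs)+\frac12\sum_{j,k=1}^ds_j(\ind_{\{j=k\}}-s_k)\partial_j\partial_km(\bs),\\
\psi(\bs)=\{(4\pi)^ds_0\cdots s_d\}^{-1/2},\qquad v=\psi\sigma^2/f,\qquad G=\int g^2,\qquad V=\int v.
\end{gather*}
Unless a domain is indicated, integrals are over $\Sd$. Note that $\psi$ is integrable.

\paragraph{The corrected estimator.}
For $b\le1$, let $E_{\bs}=(1-b^{1/2})\bs+b^{1/2}\Sd\subseteq\Sd$. Let $\hat{\bb{\beta}}(\bs)$ be the slope in the least-squares fit of an affine function to the pairs $(\bx_i,Y_i)$ with weights $\lambda(B_i\cap E_{\bs})$. In the spirit of \cite{AI11,MM97,MS93}, define
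\[
\tilde m_{n,b}(\bs)=\GM(\bs)-\hat{\bb{\beta}}(\bs)^\top\bd(\bs).
\]

\paragraph{Edge designs.}
Let $d\ge2$, let $\bb{e}_1,\dots,\bb{e}_d$ be the standard basis, and put $\bb{e}_0=\bb{0}$. With indices read modulo $d+1$, the vectors $\bb{u}_j=\bb{e}_j-\bb{e}_{j+1}$, $0\le j\le d$, add up to zero, and any $d$ of them form a basis of $\Z^d$. Fix $N\in\N$ and $\eta=1/N$. A closed path that starts in $\eta\Z^d$ and takes the steps $\eta\bb{u}_0,\dots,\eta\bb{u}_d$ in some order visits the vertices of a simplex $\Delta$. These simplices form Freudenthal's triangulation of $\R^d$ \cite{EG00,F42}. Each has volume $\eta^d/d!$, and $\Sd$ is the union of $N^d$ of them. (In the coordinates $z_j=Nx_1+\dots+Nx_j$, one divides each unit cube according to the order of the fractional parts, and $\Sd=\{0\le z_1\le\dots\le z_d\le N\}$.)

Write $\bb{c}_\Delta$ for the centroid of $\Delta$, and $\bb{t}_{\Delta,j}$ for the midpoint of its edge parallel to $\bb{u}_j$. On $\Int(\Sd)$, define
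\[
\mu_j(\bx)=\min(x_j,x_{j+1}),\qquad\mu=\max_{0\le j\le d}\mu_j,\qquad\chi_j=\frac{(2\mu_j-\mu)_+}{\sum_{l=0}^d(2\mu_l-\mu)_+}.
\]
Associate with each $\Delta\subseteq\Sd$ the point
\[
\bb{p}_\Delta=\sum_{j=0}^d\chi_j(\bb{c}_\Delta)\,\bb{t}_{\Delta,j}\in\Delta.
\]
The cells of an \emph{edge design} are obtained in one of two ways.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is uniform and $n=N^d$, take the simplices $\Delta\subseteq\Sd$ themselves.
\item For any positive continuous density $f$ and any large $n$, choose $N$ with $N^d=\oo(n)$ and $n=\oo(N^{d+2})$, e.g., $N=\lfloor n^{1/(d+1)}\rfloor$. Round the numbers $n\int_\Delta f$ up or down to integers $k_\Delta$ with sum $n$. Bisect the volume of $\Delta$ by a hyperplane through $\bb{p}_\Delta$, and choose in this hyperplane a $(d-2)$-flat through $\bb{p}_\Delta$. Using half-hyperplanes bounded by that flat, cut one half of $\Delta$ into $\lfloor k_\Delta/2\rfloor$ wedges of equal volume, and the other into $\lceil k_\Delta/2\rceil$ wedges of equal volume. All these cuts exist by the intermediate value theorem.
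\end{enumerate}
In both cases, the design point of a cell $B_i\subseteq\Delta$ with centroid $\bb{c}_i$ is $\bx_i=(1-\eta)\bb{p}_\Delta+\eta\bb{c}_i$.

\medskip
Limits are taken as $n\to\infty$, along a subsequence if the design requires it, and $b=b(n)$. Both $A\ll B$ and $A=\OO(B)$ mean that $|A|\le CB$ for large $n$, where $C$ does not depend on $n$, $b$ or $\bs$, and $A\asymp B$ means that $A\ll B\ll A$. Dependence on $\bs$ is signaled by a subscript. The symbol $\|\cdot\|_p$ is reserved for $L^p$ norms, and $\rightsquigarrow$ for weak convergence.

\section{Assumptions}\label{sec:ass}

Four conditions are used below.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The function $m$ is of class $C^2$ on $\Sd$. The function $\sigma^2$ and the density $f$ are continuous and strictly positive on $\Sd$.
\item\label{A2} The cells are convex and compact, have disjoint interiors and union $\Sd$, and $\bx_i\in\Int(B_i)$.
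\item\label{A3} $b\to0$ and $h=\oo(b^{1/2})$, i.e., $r\to0$.
\item\label{A4} $\sup_n\|\rho_n\|_\infty<\infty$ and $\|\rho_n-1/f\|_1\to0$.
\end{enumerate}
A sequence of designs and partitions is \emph{admissible} if it satisfies \ref{A2}, \ref{A4} and $h\ll n^{-1/d}$. A point $\bs\in\Int(\Sd)$ is \emph{regular} if $\rho_n\to1/f$ uniformly on a neighborhood of $\bs$.

These conditions are weaker than those of \cite{DGKKO}. There, $f$ and $\sigma^2$ are Lipschitz, and the cells satisfy \ref{A2} together with
\begin{equation}\label{eq:old}
h\ll n^{-1/d},\qquad\max_{i\in[n]}\Big|\int_{B_i}f-n^{-1}\Big|\ll n^{-1-1/d}.
\end{equation}
This gives $\|\rho_n-1/f\|_\infty\ll n^{-1/d}$, so the partition is admissible and all interior points are regular. Unlike \eqref{eq:old}, Assumption~\ref{A4} tolerates a small proportion of atypical cells, such as those produced when a grid is cut by the boundary.

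The main change is in Assumption~\ref{A3}. One always has $nh^d\gg1$. Hence, for admissible partitions, \ref{A3} amounts to $b\to0$ and $nb^{d/2}\to\infty$, whereas $nb^d\to\infty$ is required in \cite{DGKKO}. No further weakening is possible, because Lemma~\ref{lem:nec} shows that the MISE cannot tend to zero otherwise, unless $m$ is constant.

\section{Main results}\label{sec:main}

The first two propositions show that, in the enlarged range of smoothing parameters, the bias acquires one new term and the variance acquires none.

\begin{proposition}[Pointwise bias]\label{prop:bias}
Under \ref{A1}--\ref{A3}, uniformly in $\bs\in\Sd$,
\[
\Bias\{\GM(\bs)\}=b\,g(\bs)+\nabla m(\bs)^\top\bd(\bs)+\oo(b).
\]
\end{proposition}

\begin{proposition}[Variance]\label{prop:var}
Under \ref{A1}--\ref{A4}, one has $R_n^2\int\Var\{\GM(\bs)\}\,\rd\bs\to V$. Moreover, $R_n^2\Var\{\GM(\bs)\}\to v(\bs)$ at every regular point $\bs$.
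\end{proposition}

Everything thus depends on the drift. It turns out to be negligible in three settings:
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $d\le3$ and the partition is admissible;
\item\label{S2} $d\le7$ and the partition is admissible and either Voronoi or centroidal;
\item\label{S3} $d\ge4$ is arbitrary and an edge design is used.
\end{enumerate}
Edge designs satisfy \ref{A2} and \ref{A4}, and those of type (a) even satisfy \eqref{eq:old}; see Lemma~\ref{lem:edge}.

\begin{proposition}[Drift]\label{prop:drift}
Under \ref{A2}--\ref{A3}, the following bounds hold uniformly in $\bs\in\Int(\Sd)$.
\begin{enumerate}[label=(\roman*)]
\item For any partition, $\|\bd(\bs)\|\le h$.
\item For a Voronoi or centroidal partition, $\|\bd(\bs)\|^2\ll h^2\min(1,r/s_*)$.
\item For an edge design with $d\ge4$, $\|\bd(\bs)\|^2\ll h^2(b+r^{d/2})\,\mu(\bs)^{-d/2}$.
\end{enumerate}
In each of the settings \ref{S1}--\ref{S3}, it follows that
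\begin{equation}\label{eq:negl}
\int\|\bd\|^2=\oo(\En)\qquad\text{and}\qquad\|\bd(\bs)\|^2=\oo_{\bs}(\En)\quad\text{for all }\bs\in\Int(\Sd).
\end{equation}
\end{proposition}

From now on, $\check m_{n,b}$ stands for either of the following:
\begin{itemize}
\item the D-GM estimator $\GM$, in one of the settings \ref{S1}--\ref{S3};
\item the corrected estimator $\tilde m_{n,b}$, for any dimension and any type of partition.
\end{itemize}

\begin{corollary}[Mean squared error]\label{cor:MSE}
Under \ref{A1}--\ref{A4}, at every regular point $\bs$,
\[
\EE\big[\{\check m_{n,b}(\bs)-m(\bs)\}^2\big]=b^2g^2(\bs)+n^{-1}b^{-d/2}v(\bs)+\oo_{\bs}(\En).
\]
\end{corollary}

The next statement is the principal result. Its first part contains the expansion in \cite[Theorem~4.4]{DGKKO}, whose hypotheses force $\|\bd\|\le h=\oo(b)$.

\begin{theorem}[MISE]\label{thm:MISE}
Let \ref{A1}--\ref{A4} be satisfied.
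\begin{enumerate}[label=(\roman*)]
\item For every $d\in\N$,
\[
\MISE(\GM)=\{1+\oo(1)\}\Big\{\int(b\,g+\nabla m^\top\bd)^2+n^{-1}b^{-d/2}V\Big\}+\oo(b^2).
\]
\item Formula \eqref{eq:two.term} holds for $\GM$ in each of the settings \ref{S1}--\ref{S3}, and for $\tilde m_{n,b}$ in all cases:
\[
\MISE(\check m_{n,b})=b^2G+n^{-1}b^{-d/2}V+\oo(\En).
\]
\item Let $G>0$ and $h=\oo(n^{-1/(d+4)})$; the latter is automatic for admissible partitions and for edge designs. Then $b_{\mathrm{opt}}=\{dV/(4Gn)\}^{2/(d+4)}$ satisfies \ref{A3}, and
\[
\MISE(\check m_{n,b_{\mathrm{opt}}})\sim\frac{1+d/4}{(d/4)^{d/(d+4)}}\,V^{4/(d+4)}\,G^{d/(d+4)}\,n^{-4/(d+4)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The rate $n^{-4/(d+4)}$ is the optimal one for twice differentiable regression functions \cite{S82}. By \ref{S1} and \ref{S3}, the D-GM estimator itself can reach it in every dimension. The idea behind \ref{S3} is that the kernel has width of order $\{b\mu_j(\bs)\}^{1/2}$ in the direction $\bb{u}_j$. If the design points sit at the midpoints $\bb{t}_{\Delta,j}$, then averaging along this single direction cancels all $d$ components of $T(\bx)-\bx$. The weights $\chi_j$ select directions in which the kernel is wide, and such directions exist except near faces of codimension larger than $d/2$.
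\end{remark}

The bounds on $d$ in \ref{S1} and \ref{S2} are best possible. To state this, let $F_j=\{\bs\in\Sd:s_j=0\}$, equipped with $(d-1)$-dimensional Lebesgue measure, and set
\[
\Lambda=\frac1{720}\sum_{j=1}^d\int_{F_j}(\partial_jm)^2.
\]

\begin{theorem}[Critical dimensions]\label{thm:sharp}
Let $d\ge2$, let $f$ be uniform, and assume \ref{A1}.
\begin{enumerate}[label=(\roman*)]
\item There exist $\theta>0$ and designs with $n=N^d$ points that satisfy \ref{A2} and \eqref{eq:old} and for which, if $m(\bs)=s_1$ and \ref{A3} holds,
\[
\MISE(\GM)\sim b^2G+n^{-1}b^{-d/2}V+\theta^2n^{-2/d}/d!.
\]
Thus \eqref{eq:two.term} fails at $b_{\mathrm{opt}}$ for all $d\ge4$, and $\inf_{b>0}\MISE(\GM)\sim\theta^2n^{-2/d}/d!$ for $d\ge5$.
\item Let the design be the cubic grid $(\bb{a}+\eta\Z^d)\cap\Int(\Sd)$, where $\eta\to0$ and $\bb{a}=\bb{a}(\eta)\in\R^d$ is arbitrary. Its Voronoi partition is admissible, $\eta\sim(d!\,n)^{-1/d}$, and, under \ref{A3},
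\begin{equation}\label{eq:three.term}
\MISE(\GM)=b^2G+n^{-1}b^{-d/2}V+\Lambda\,\eta^4/b+\oo(\En+\eta^4/b).
\end{equation}
If $G\Lambda>0$, as is the case for $m(\bs)=s_1$, then \eqref{eq:two.term} fails at $b_{\mathrm{opt}}$ for all $d\ge8$, and
\[
\inf_{b>0}\MISE(\GM)\sim3\,(G\Lambda^2/4)^{1/3}\,(d!\,n)^{-8/(3d)}\qquad\text{for }d\ge9.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The simulations in \cite{DGKKO} use a design as in (ii) with $d=2$. The third term in \eqref{eq:three.term} comes from a layer of thickness of order $\eta^2/b$ along the facets $F_j$, in which the kernel is no wider than a cell. For $d\ge8$, the boundary therefore contributes to the leading order of the MISE.
\end{remark}

\begin{remark}
In high dimension, one must act either on the design or on the sign of the weights. Indeed, take the grid with $\bb{a}=\eta\bb{1}/2$ and $m(\bs)=s_1$. Any convex combination of the responses with deterministic weights has mean at least $\eta/2$, and so has bias at least $\eta/4$ on $\{s_1\le\eta/4\}$. Its MISE is thus $\gg n^{-3/d}$, which excludes the optimal rate for $d\ge13$, whatever the partition. Whether a better partition of a given grid suffices for $8\le d\le12$ is not settled here.
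\end{remark}

The last result extends \cite[Theorem~4.5]{DGKKO}. The second condition on the errors below is the one used there. The first covers identically distributed errors with only a finite variance.

\begin{theorem}[Asymptotic normality]\label{thm:CLT}
Let \ref{A1}--\ref{A4} be satisfied, let $\bs$ be regular, and let $\e_1,\dots,\e_n$ be independent. Assume either that the variables $\e_i^2$ are uniformly integrable over $i$ and $n$, or that $R_n^{-2}\sum_{i=1}^n\EE(\e_i^2\ind_{\{|\e_i|>tR_n\}})\to0$ for all $t>0$. If $R_nb\to\gamma\in[0,\infty)$, then
\[
R_n\{\check m_{n,b}(\bs)-m(\bs)\}\rightsquigarrow\mathcal N[\gamma g(\bs),v(\bs)].
\]
\end{theorem}

\appendix

\section{Proofs of the main results}\label{app:proofs}

Write $\kappa=\kappa_{\bs,b}$, and let $\bar\kappa$ be the function equal on each $B_i$ to the average $w_i(\bs)/\lambda(B_i)$ of $\kappa$. The Poincar\'e inequality of Acosta and Dur\'an \cite{AD04} states that $\|u\|_1\le\frac12\mathrm{diam}(\Omega)\|\nabla u\|_1$ for every bounded convex domain $\Omega$ and every $u\in W^{1,1}(\Omega)$ with mean zero. Applying it in each cell and using Lemma~\ref{lem:osc}(i), one gets, for $\bs\in\Int(\Sd)$,
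\begin{equation}\label{eq:poinc}
\|\kappa-\bar\kappa\|_1\le h\|\nabla\kappa\|_1\ll(r/s_*)^{1/2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:bias}}

One has $\EE\{\GM(\bs)\}=\EE[m\{T(\bxi)\}]$. Because $\nabla m$ is Lipschitz and $\|T(\bxi)-\bxi\|\le h$,
\[
m\{T(\bxi)\}-m(\bxi)=\nabla m(\bs)^\top\{T(\bxi)-\bxi\}+\OO\{h(h+\|\bxi-\bs\|)\}.
\]
By Lemma~\ref{lem:kernel}(i) and \ref{A3}, the remainder has expectation $\OO(h^2+hb^{1/2})=\oo(b)$. The same lemma gives $\EE\{m(\bxi)\}=m(\bs)+bg(\bs)+\oo(b)$. Both estimates are uniform in $\bs$. \qed

\subsection{Proof of Proposition~\ref{prop:var}}

Put $q_n=(\sigma^2\circ T)\rho_n$ and $q=\sigma^2/f$. The functions $q_n$ are uniformly bounded and converge to $q$ in $L^1$. As the errors are uncorrelated,
\[
V_n(\bs):=R_n^2\Var\{\GM(\bs)\}=nb^{d/2}\sum_{i=1}^n\sigma^2(\bx_i)w_i^2(\bs)=b^{d/2}\int q_n\bar\kappa\kappa.
\]
Since $\int\bar\kappa=1$, Lemma~\ref{lem:kernel}(ii) yields the domination $V_n\ll\psi$. Combined with \eqref{eq:poinc}, that lemma also shows that, for fixed $\bs\in\Int(\Sd)$,
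\[
V_n(\bs)=b^{d/2}\int q_n\kappa^2+\oo_{\bs}(1)=\psi(\bs)\int q_n\kappa_{\bs,b/2}+\oo_{\bs}(1).
\]
By continuity, $\int q\kappa_{\bs,b/2}\to q(\bs)$. Therefore,
\[
|V_n(\bs)-v(\bs)|\le\psi(\bs)I_n(\bs)+\oo_{\bs}(1),\qquad I_n(\bs)=\int|q_n-q|\,\kappa_{\bs,b/2}.
\]
At a regular point, $I_n(\bs)\to0$ because the kernel concentrates at $\bs$. This proves the pointwise claim.

Next, let $K\subset\Int(\Sd)$ be compact and let $A>0$. Chebyshev's inequality and Lemma~\ref{lem:kernel} give
\[
I_n(\bs)\ll A^{-2}+b^{-d/2}\psi(\bs)\int_{\|\bx-\bs\|\le Ab^{1/2}}|q_n-q|(\bx)\,\rd\bx,
\]
so that $\int_KI_n\ll A^{-2}+A^d\|q_n-q\|_1\max_K\psi$ by Fubini's theorem. Letting $n\to\infty$ and then $A\to\infty$, one finds $\int_KI_n\to0$. Hence $V_n\to v$ in measure on $\Sd$, and $\int V_n\to V$ by dominated convergence. \qed

\subsection{Proof of Proposition~\ref{prop:drift}}

Part (i) is clear. For a centroidal partition, $T(\bx)-\bx$ integrates to zero on each cell. Thus $\bd(\bs)=\int\{T(\bx)-\bx\}(\kappa-\bar\kappa)(\bx)\,\rd\bx$, and (ii) follows from (i) and \eqref{eq:poinc}.

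For a Voronoi partition, consider the Lipschitz function $U(\bx)=\frac12\min_i\|\bx-\bx_i\|^2$. On $\Sd$, it satisfies $0\le U\le h^2/2$ and $\nabla U(\bx)=\bx-T(\bx)$ almost everywhere. Since $\bs\in\Int(\Sd)$, the kernel is absolutely continuous on every chord parallel to an axis and vanishes at both of its ends. Integration by parts gives
\[
\bd(\bs)=-\int\kappa\nabla U=\int U\nabla\kappa,
\]
and (ii) follows again from (i) and \eqref{eq:poinc}.

For (iii), let $\Delta(\bx)$ be the simplex of the triangulation that contains $\bx$, and set $D_j(\bx)=\bb{t}_{\Delta(\bx),j}-\bx$. Then $\|D_j\|_\infty\ll\eta$ and, by construction,
\[
T(\bx)-\bx=\sum_{j=0}^d\chi_j(\bb{c}_{\Delta(\bx)})D_j(\bx)+\OO(\eta^2).
\]
The functions $\nu_j=(2\mu_j-\mu)_+$ and $\nu=\sum_j\nu_j$ are Lipschitz, and $\nu\ge\mu$. Consequently,
\[
|\chi_j(\bx)-\chi_j(\bs)|=\frac{|\nu_j(\bx)-\nu_j(\bs)+\chi_j(\bx)\{\nu(\bs)-\nu(\bx)\}|}{\nu(\bs)}\ll\frac{\|\bx-\bs\|}{\mu(\bs)}.
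\]
By Lemma~\ref{lem:edge}(i), $\eta\asymp h=\oo(b^{1/2})$, so that $\EE\|\bb{c}_{\Delta(\bxi)}-\bs\|\ll b^{1/2}$. As $\mu\le1$, it follows that
\[
\bd(\bs)=\sum_{j=0}^d\chi_j(\bs)\,\EE\{D_j(\bxi)\}+\OO\{hb^{1/2}/\mu(\bs)\}.
\]
Only the indices with $\mu_j(\bs)>\mu(\bs)/2$ contribute to this sum. For them, Lemma~\ref{lem:edge}(ii) allows one to apply Lemma~\ref{lem:osc}(ii) with $\bb{u}=\bb{u}_j$ and $p=d$, which gives
\[
\|\EE\{D_j(\bxi)\}\|\ll h\min\Big\{1,\frac{r+b}{\mu(\bs)}\Big\}^{d/2}\le h\Big\{\frac{r+b}{\mu(\bs)}\Big\}^{d/4}.
\]
For $d\ge4$, one has $\mu^{-2}\le\mu^{-d/2}$ and $(r+b)^{d/2}\ll r^{d/2}+b$. This proves (iii).

It remains to deduce \eqref{eq:negl}. If $h\ll n^{-1/d}$, then $br^{d/4}\le b^2+r^{d/2}\ll\En$. In setting \ref{S1}, one thus has $h^2=br\ll r^{1-d/4}\En=\oo(\En)$. In setting \ref{S2}, the bound $\lambda\{\bs\in\Sd:s_*\le t\}\ll t$ and (ii) give
\begin{equation}\label{eq:vor}
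\int\|\bd\|^2\ll h^2r\ln(1/r),
\end{equation}
an estimate that is valid for every $d$. For $d\le7$, its right-hand side is $\ll r^{2-d/4}\ln(1/r)\,\En=\oo(\En)$, and likewise $\|\bd(\bs)\|^2\ll h^2r/s_*=\oo_{\bs}(\En)$.

In setting \ref{S3}, Lemma~\ref{lem:edge}(i) gives
\[
h^2(b+r^{d/2})=r\,b^2+(nh^{d+2})\,n^{-1}b^{-d/2}=\oo(\En),
\]
so it suffices to check that $\mu^{-d/2}$ is integrable. If $\mu(\bs)\le t$, each of the $d+1$ cyclic pairs $\{j,j+1\}$ contains an index $l$ with $s_l\le t$. Every index belongs to two pairs, so at least $k=\lceil(d+1)/2\rceil\le d$ barycentric coordinates are at most $t$. Any $d$ barycentric coordinates form a volume-preserving coordinate system. Hence $\lambda\{\mu\le t\}\ll t^k$, and integrability follows from $k>d/2$. \qed

\subsection{Proofs of Corollary~\ref{cor:MSE} and Theorem~\ref{thm:MISE}}

Let $X=bg+\nabla m^\top\bd$. By Proposition~\ref{prop:bias}, the integrated squared bias of $\GM$ equals
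\[
\|X\|_2^2+\oo(b)\|X\|_2+\oo(b^2)=\{1+\oo(1)\}\|X\|_2^2+\oo(b^2).
\]
Together with Proposition~\ref{prop:var}, this proves Theorem~\ref{thm:MISE}(i).

Next, write
\begin{equation}\label{eq:dec}
\check m_{n,b}(\bs)-m(\bs)=bg(\bs)+\sum_{i=1}^nw_i(\bs)\e_i+Q_n(\bs).
\end{equation}
By Proposition~\ref{prop:bias}, $Q_n=\nabla m^\top\bd+\oo(b)$ for the D-GM estimator, and $Q_n=(\nabla m-\hat{\bb{\beta}})^\top\bd+\oo(b)$ for the corrected one. In the second case, Lemma~\ref{lem:slope} gives $\EE\{Q_n^2(\bs)\}\ll r\En+\oo(b^2)$ uniformly in $\bs$. In the first case, \eqref{eq:negl} applies. In both cases, therefore,
\begin{equation}\label{eq:Q}
\int\EE(Q_n^2)=\oo(\En),\qquad\EE\{Q_n^2(\bs)\}=\oo_{\bs}(\En)\quad\text{for all }\bs\in\Int(\Sd).
\end{equation}
The sum of the first two terms in \eqref{eq:dec} has second moment $b^2g^2(\bs)+\Var\{\GM(\bs)\}$. Proposition~\ref{prop:var} and the Cauchy--Schwarz inequality then yield Corollary~\ref{cor:MSE} and Theorem~\ref{thm:MISE}(ii). Part (iii) follows by substitution; for edge designs, note that $h=\oo(n^{-1/(d+2)})$ by Lemma~\ref{lem:edge}(i). \qed

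\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{Part (i).} Take as cells the $N^d$ simplices $\Delta\subseteq\Sd$ of Section~\ref{sec:def}, and as design points the $\bb{c}_\Delta+\theta\eta\bb{e}_1$, where $\eta=1/N=n^{-1/d}$. Up to translation and scaling by $\eta$, there are finitely many such simplices. Hence \ref{A2} holds for some $\theta>0$ depending only on $d$, and \eqref{eq:old} is obvious.

The drift is $\theta\eta\bb{e}_1+\bd_0$, where $\bd_0$ is the drift of the centroidal design, and $\int\|\bd_0\|^2=\oo(\eta^2)$ by \eqref{eq:vor}. For $m(\bs)=s_1$, the function $g(\bs)=1-(d+1)s_1$ has integral zero and $G>0$. Thus
\[
\int(bg+\nabla m^\top\bd)^2=b^2G+\theta^2\eta^2/d!+\oo(b^2+\eta^2),
\]
and the expansion follows from Theorem~\ref{thm:MISE}(i). The term $n^{-2/d}$ has the same order as $n^{-4/(d+4)}$ if $d=4$, and a larger order if $d\ge5$. By Lemma~\ref{lem:nec}, any sequence $b(n)$ that asymptotically achieves the infimum satisfies \ref{A3}. This gives the remaining claims.

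\medskip
\emph{Part (ii), Step 1: admissibility.} For $\bx\in\Sd$ and $t=2d\eta$, the simplex $(1-t)\bx+t\Sd\subseteq\Sd$ contains an open cube of side $2\eta$, and hence a design point. Thus $h\ll\eta$. Outside a boundary layer of thickness $\OO(\eta)$, the cells are cubes of side $\eta$. It follows that $h\asymp\eta$, that $n\eta^d\to1/d!$, and that \ref{A4} holds with $f=d!$.

\emph{Step 2: reduction to one variable.} Put $\tau=\eta^2/b\asymp r$. In view of Theorem~\ref{thm:MISE}(i), formula \eqref{eq:three.term} will follow from
\begin{equation}\label{eq:goal}
\int(bg+\nabla m^\top\bd)^2=b^2G+\Lambda\eta^2\tau+\oo(b^2+\eta^2\tau).
\end{equation}
By passing to subsequences, one may assume that $\eta/b$ is either bounded or tends to infinity. In the first case, $\eta^2\tau=\oo(b^2)$ and $\int\|\bd\|^2=\oo(b^2)$ by \eqref{eq:vor}, so \eqref{eq:goal} holds. Assume then that $\eta/b=\tau/\eta\to\infty$; in particular, $b=\oo(\eta)$ and $\eta=\oo(\tau)$.

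Let $\varphi(y)=\lfloor y+1/2\rfloor-y$. The law of $\xi_j$ is $\mathrm{Beta}\{s_j/b+1,(1-s_j)/b+d\}$, so one may define
\[
\zeta_j(s_j)=\EE[\varphi\{(\xi_j-a_j)/\eta\}],\qquad j\in[d].
\]
If all barycentric coordinates of $\bx$ exceed $d\eta$, the point of $\bb{a}+\eta\Z^d$ nearest to $\bx$ is a design point, and the $j$th component of $T(\bx)-\bx$ is $\eta\varphi\{(x_j-a_j)/\eta\}$. Moreover, for $0\le l\le d$,
\[
\PP(\xi_l\le d\eta)\le d\eta\,\EE(1/\xi_l)=d\eta(1+db)/s_l.
\]
Hence $|\delta_j(\bs)-\eta\zeta_j(s_j)|\ll\eta\min(1,\eta/s_*)$, and
\begin{equation}\label{eq:layer}
\int\{\delta_j(\bs)-\eta\zeta_j(s_j)\}^2\,\rd\bs\ll\eta^3=\oo(\eta^2\tau).
\end{equation}
Apply Lemma~\ref{lem:osc}(ii) with $p=2$ and $\bb{u}=\bb{e}_j-\bb{e}_0$, at an interior point with $s_j=t$ and $s_0=(1-t)/2$. This gives
\begin{equation}\label{eq:zeta}
|\zeta_j(t)|\ll\min(1,\tau/t)+\min\{1,\tau/(1-t)\},\qquad0<t<1.
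\end{equation}
In particular, $\int_0^1|\zeta_j|\ll\tau\ln(1/\tau)=\oo(\tau^{1/2})$. When the square of $bg+\eta\sum_j\zeta_j(s_j)\partial_jm$ is expanded and integrated, all cross terms are therefore $\oo(b\eta\tau^{1/2}+\eta^2\tau)=\oo(b^2+\eta^2\tau)$.

Let $H_j(t)$ be the integral of $(\partial_jm)^2$ over the slice $\{\bs\in\Sd:s_j=t\}$. This function is continuous, and $H_j(t)\ll1-t$ because $d\ge2$. By \eqref{eq:layer}, the proof of \eqref{eq:goal} is reduced to showing that
\begin{equation}\label{eq:720}
\tau^{-1}\int_0^1H_j(t)\zeta_j^2(t)\,\rd t\to H_j(0)/720.
\end{equation}

\emph{Step 3: proof of \eqref{eq:720}.} Fix $A>1$. By \eqref{eq:zeta}, the ranges $t<\tau/A$ and $A\tau<t\le1/2$ contribute $\OO(1/A)$ to the left-hand side of \eqref{eq:720}, while the range $t>1/2$ contributes $\OO\{\tau\ln(1/\tau)\}$. The rest equals
\[
H_j(0)\int_{1/A}^A\zeta_j^2(\tau y)\,\rd y+\oo(1).
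\]
Fix $y\in[1/A,A]$ and take $s_j=\tau y$. Both parameters of the beta law of $\xi_j$ tend to infinity. Its mean is $\tau y+\OO(b)=\tau y+\oo(\eta)$, and its variance is asymptotic to $b\tau y=\eta^2y$. Thus $(\xi_j-\tau y)/\eta\rightsquigarrow y^{1/2}Z$, where $Z$ is standard normal. With $\Phi(\vartheta,y)=\EE\{\varphi(\vartheta+y^{1/2}Z)\}$, it follows that
\[
\zeta_j(\tau y)-\Phi\{(\tau y-a_j)/\eta,\,y\}\to0.
\]
Indeed, $\varphi$ is bounded, $1$-periodic and almost everywhere continuous, so this holds along every subsequence on which $(\tau y-a_j)/\eta$ converges modulo $1$.

The function $\Phi$ is $1$-periodic in $\vartheta$ and uniformly continuous on $\R\times[1/A,A]$. Use bounded convergence, and then split $[1/A,A]$ into intervals of length $\eta/\tau\to0$, to get
\[
\int_{1/A}^A\zeta_j^2(\tau y)\,\rd y\to\int_{1/A}^A\int_0^1\Phi^2(\vartheta,y)\,\rd\vartheta\,\rd y=\int_{1/A}^A\sum_{k=1}^\infty\frac{e^{-4\pi^2k^2y}}{2\pi^2k^2}\,\rd y.
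\]
The equality is Parseval's identity: $\varphi$ has mean zero, its $k$th Fourier coefficient has modulus $1/(2\pi|k|)$, and Gaussian smoothing multiplies that coefficient by $e^{-2\pi^2k^2y}$. As $A\to\infty$, the last integral tends to $\sum_{k\ge1}1/(8\pi^4k^4)=1/720$. This proves \eqref{eq:720}, and hence \eqref{eq:three.term}.

\emph{Step 4: optimization.} One has $\eta^4/b_{\mathrm{opt}}\gg n^{-4/(d+4)}$ exactly when $4/d\le6/(d+4)$, i.e., when $d\ge8$. The minimum of $b^2G+\Lambda\eta^4/b$ is $3(G\Lambda^2/4)^{1/3}\eta^{8/3}$, and it is reached at $b=\{\Lambda\eta^4/(2G)\}^{1/3}$. This value satisfies \ref{A3}, and it makes $n^{-1}b^{-d/2}\asymp\eta^{d/3}$, which is $\oo(\eta^{8/3})$ for $d\ge9$. The matching lower bound on the infimum follows from \eqref{eq:three.term} and Lemma~\ref{lem:nec}. \qed

\subsection{Proof of Theorem~\ref{thm:CLT}}

Since $R_n^2\En=1+(R_nb)^2$ is bounded, \eqref{eq:Q} shows that $R_nQ_n(\bs)\to0$ in probability. By \eqref{eq:dec} and Proposition~\ref{prop:var}, it only remains to check Lindeberg's condition for $R_n\sum_iw_i(\bs)\e_i$. Assumption~\ref{A4} and Lemma~\ref{lem:kernel}(ii) give $w_i(\bs)\le CR_n^{-2}$, where $C$ depends on $\bs$. Thus, for $t>0$,
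\[
R_n^2\sum_{i=1}^nw_i^2(\bs)\,\EE\big(\e_i^2\ind_{\{R_nw_i(\bs)|\e_i|>t\}}\big)\le C\sum_{i=1}^nw_i(\bs)\,\EE\big(\e_i^2\ind_{\{|\e_i|>tR_n/C\}}\big).
\]
Under uniform integrability, the right-hand side tends to zero because $\sum_iw_i(\bs)=1$ and $R_n^2\gg r^{-d/2}\to\infty$. Under the other condition, use $w_i(\bs)\le CR_n^{-2}$ once more. \qed

\section{Technical lemmas}\label{app:lemmas}

The facts in the first lemma are essentially those of \cite{OT22}. A short proof is included for completeness.

\begin{lemma}\label{lem:kernel}
Let $b\to0$.
\begin{enumerate}[label=(\roman*)]
\item Uniformly in $\bs\in\Sd$, $\EE\|\bxi-\bs\|^2\ll b$ and, if $m$ is of class $C^2$, $\EE\{m(\bxi)\}=m(\bs)+bg(\bs)+\oo(b)$.
\item Uniformly in $\bs\in\Int(\Sd)$, $\|\kappa_{\bs,b}\|_\infty\ll b^{-d/2}\psi(\bs)$. Moreover, $\kappa_{\bs,b}^2=A_b(\bs)\kappa_{\bs,b/2}$, where $b^{d/2}A_b(\bs)\to\psi(\bs)$ for fixed $\bs$.
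\end{enumerate}
\end{lemma}

\begin{proof}
The formulas for Dirichlet moments give, uniformly in $\bs$,
\begin{gather*}
\EE(\xi_j-s_j)=b\{1-(d+1)s_j\}+\OO(b^2),\qquad\EE\|\bxi-\bs\|^4\ll b^2,\\
\EE\{(\xi_j-s_j)(\xi_k-s_k)\}=bs_j(\ind_{\{j=k\}}-s_k)+\OO(b^2).
\end{gather*}
For every $t>0$, the remainder in the second-order Taylor expansion of $m$ at $\bs$ is at most $t\|\bxi-\bs\|^2+C_t\|\bxi-\bs\|^4$ in absolute value, with $C_t$ independent of $\bs$. This proves (i).

The kernel is maximal at $\bs$. Stirling's formula and the inequality $\Gamma(z+1)\ge(2\pi z)^{1/2}(z/e)^z$, valid for all $z>0$, give $\kappa_{\bs,b}(\bs)\le\{1+\OO(b)\}(2/b)^{d/2}\psi(\bs)$, with asymptotic equality for fixed $\bs$. Finally, $\kappa_{\bs,b}^2$ is proportional to $\kappa_{\bs,b/2}$, and the ratio is $\kappa_{\bs,b}^2(\bs)/\kappa_{\bs,b/2}(\bs)\sim b^{-d/2}\psi(\bs)$.
\end{proof}

The second lemma measures how well the kernel averages in the direction of an edge of $\Sd$. It is essential that only two barycentric coordinates of $\bs$ enter the bounds.

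\begin{lemma}\label{lem:osc}
Let $b\le1$ and $\bs\in\Int(\Sd)$. For distinct $j,k\in\{0,\dots,d\}$, put $\bb{u}=\bb{e}_j-\bb{e}_k$ and $y=\min(s_j,s_k)$.
\begin{enumerate}[label=(\roman*)]
\item One has $\|\partial_{\bb{u}}\kappa_{\bs,b}\|_1\le C_d(by)^{-1/2}$.
\item Let $D$ be bounded and measurable on $\R^d$. Assume that, for almost every $\bx$, the function $t\mapsto D(\bx+t\bb{u})$ has period $\eta$ and mean zero. Then, for every $p\in\N$,
\[
|\EE\{D(\bxi)\}|\le C_{d,p}\,\|D\|_\infty\min\Big(1,\frac{\eta^2/b+b}{y}\Big)^{p/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha=s_j/b$ and $\beta=s_k/b$, and write $(z)_p=z(z-1)\cdots(z-p+1)$. Implied constants may depend on $d$ and $p$. The main step is to show that
\begin{equation}\label{eq:deriv}
\|\partial_{\bb{u}}^p\kappa\|_1\ll(by)^{-p/2}\qquad\text{if }y\ge pb.
\end{equation}
On a chord parallel to $\bb{u}$, the sum $x_j+x_k$ and the other barycentric coordinates are constant. There, $\kappa$ is proportional to $\phi\{x_j/(x_j+x_k)\}$, where $\phi(z)=z^\alpha(1-z)^\beta$ on $[0,1]$. Integrating chord by chord, one finds
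\[
\|\partial_{\bb{u}}^p\kappa\|_1=\EE\{(\xi_j+\xi_k)^{-p}\}\frac{\|\phi^{(p)}\|_1}{\|\phi\|_1}=\frac{(1/b+d)_p}{(\alpha+\beta+1)_p}\,\frac{\|\phi^{(p)}\|_1}{\|\phi\|_1}.
\]
Now proceed as in the classical computation of the norm of a Jacobi polynomial. By Leibniz's rule and Vandermonde's identity, $\phi^{(p)}=\omega P$, where $\omega(z)=z^{\alpha-p}(1-z)^{\beta-p}$ and $P$ is a polynomial of degree $p$ with leading coefficient $(-1)^p(\alpha+\beta)_p$. As $\alpha,\beta\ge p$, the functions $\phi,\dots,\phi^{(p-1)}$ vanish at $0$ and $1$. Hence $p$ integrations by parts give
\[
\int_0^1\omega P^2=\int_0^1\phi^{(p)}P=p!\,(\alpha+\beta)_p\|\phi\|_1.
\]
By the Cauchy--Schwarz inequality,
\[
\frac{\|\phi^{(p)}\|_1^2}{\|\phi\|_1^2}\le p!\,(\alpha+\beta)_p\frac{\|\omega\|_1}{\|\phi\|_1}=\frac{p!\,(\alpha+\beta)_p(\alpha+\beta+1)_{2p}}{(\alpha)_p(\beta)_p}\ll\frac{(\alpha+\beta)^{3p}}{(\alpha\beta)^p}.
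\]
Thus $\|\partial_{\bb{u}}^p\kappa\|_1\ll b^{-p}(1/\alpha+1/\beta)^{p/2}$, which proves \eqref{eq:deriv}.

Part (i) follows when $y\ge b$. When $y<b$, one has instead
\[
\|\partial_{\bb{u}}\kappa\|_1\le\EE(\alpha/\xi_j+\beta/\xi_k)=2(1/b+d)\ll(by)^{-1/2}.
\]

For (ii), the trivial bound $\|D\|_\infty$ suffices unless $y\ge pb$. In that case, on almost every line parallel to $\bb{u}$, take $p$ successive periodic antiderivatives of $D$, each with mean zero. The last one is bounded by $\eta^p\|D\|_\infty$. Integrating by parts $p$ times on each chord produces no boundary term, and yields $|\EE\{D(\bxi)\}|\le\eta^p\|D\|_\infty\|\partial_{\bb{u}}^p\kappa\|_1$. Combine this with \eqref{eq:deriv} and the trivial bound.
\end{proof}

The third lemma gives the properties of edge designs. Its second part rests on the identity $\int_0^1\lfloor z+\vartheta\rfloor\,\rd\vartheta=z$, which is familiar from dithered quantization \cite{S64}.

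\begin{lemma}\label{lem:edge}
\begin{enumerate}[label=(\roman*)]
\item Edge designs satisfy \ref{A2}, $\|\rho_n-1/f\|_\infty\to0$, $h\asymp\eta$ and $nh^{d+2}\to0$. Those of type (a) also satisfy \eqref{eq:old}.
\item Let $D_j(\bx)=\bb{t}_{\Delta(\bx),j}-\bx$, where $\Delta(\bx)$ is the simplex of the triangulation of $\R^d$ containing $\bx$. For almost every $\bx$, the function $t\mapsto D_j(\bx+t\bb{u}_j)$ has period $\eta$ and mean zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each wedge has an opening angle of at most $\pi$. Thus every cell $B_i\subseteq\Delta$ is convex, has positive volume and contains $\bb{p}_\Delta$. As $\bb{c}_i\in\Int(B_i)$, also $\bx_i\in\Int(B_i)$. The cells in $\Delta$ cover it and share a point, so one of them has diameter at least $\mathrm{diam}(\Delta)/2$. Hence $h\asymp\eta$ and $nh^{d+2}\asymp nN^{-d-2}\to0$. In case (a), $\int_{B_i}f=1/n$ exactly. In case (b), $\min_\Delta k_\Delta\to\infty$, so that $n\lambda(B_i)\sim n\lambda(\Delta)/k_\Delta\sim\lambda(\Delta)/\int_\Delta f$ uniformly in $i$. The claim on $\rho_n$ follows from the uniform continuity and positivity of $f$.

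(ii) Periodicity holds because the triangulation is invariant under translation by $\eta\Z^d$. Pick $k\ne j$ and use the coordinates $(z_l)_{l\ne k}$ defined by $\bx=\eta\sum_{l\ne k}z_l\bb{u}_l$. If their fractional parts $\langle z_l\rangle$ are distinct and nonzero, the vertices of $\Delta(\bx)$ are the $d+1$ values taken by $(\lfloor z_l+\vartheta\rfloor)_{l\ne k}$ for $\vartheta\in[0,1)$. Indeed, these values form a path that takes each step $\eta\bb{u}_l$, $l\ne k$, exactly once, and their average over $\vartheta$ is $\bx$. The step $\eta\bb{u}_j$ occurs at $\vartheta=1-\langle z_j\rangle$. The coordinates of $D_j(\bx)$ are therefore
\[
1/2-\langle z_j\rangle\quad\text{for }l=j,\qquad\big\lfloor z_l+1-\langle z_j\rangle\big\rfloor-z_l\quad\text{for }l\notin\{j,k\}.
\]
Each of them integrates to zero when $z_j$ runs through a unit interval with the other coordinates fixed.
\end{proof}

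The fourth lemma controls the slope used in the corrected estimator.

\begin{lemma}\label{lem:slope}
Under \ref{A1}--\ref{A4}, for large $n$, $\hat{\bb{\beta}}(\bs)$ is uniquely defined for all $\bs\in\Sd$, and $\EE\|\hat{\bb{\beta}}(\bs)-\nabla m(\bs)\|^2\ll\En/b$ uniformly in $\bs$.
\end{lemma}

\begin{proof}
Let $\bb{W}$ be uniform on $E_{\bs}$. Its covariance matrix is $b\Sigma_0$, where $\Sigma_0$ is positive definite and depends only on $d$. Put $\pi_i=\PP(\bb{W}\in B_i)\ll n^{-1}b^{-d/2}$, and let $\bar{\bx}$ and $\Sigma$ be the mean and covariance matrix of $T(\bb{W})$. As $\|T(\bb{W})-\bb{W}\|\le h$, one has $\Sigma=b\Sigma_0+\OO(hb^{1/2})=b\{\Sigma_0+\oo(1)\}$. Hence $\Sigma$ is invertible, and
\[
\hat{\bb{\beta}}(\bs)=\sum_{i=1}^n\pi_i\Sigma^{-1}(\bx_i-\bar{\bx})Y_i.
\]
If $\pi_i>0$, then $\|\bx_i-\bs\|\ll b^{1/2}$. Thus $\|\Sigma^{-1}(\bx_i-\bar{\bx})\|\ll b^{-1/2}$ and $m(\bx_i)=m(\bs)+\nabla m(\bs)^\top(\bx_i-\bs)+\OO(b)$. The fit is exact for affine functions, so the bias of $\hat{\bb{\beta}}(\bs)$ is $\OO(b^{1/2})$. Its total variance is $\ll b^{-1}\sum_i\pi_i^2\ll b^{-1}n^{-1}b^{-d/2}$.
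\end{proof}

The last lemma shows that Assumption~\ref{A3} excludes no consistent choice of $b$.

\begin{lemma}\label{lem:nec}
Assume \ref{A1}, \ref{A2} and $h\ll n^{-1/d}$, and let $m$ be nonconstant. If $\MISE(\GM)\to0$, then \ref{A3} holds.
\end{lemma}

\begin{proof}
Suppose that $b\to b_0\in(0,\infty]$ along a subsequence, and let $\kappa_{\bs,\infty}$ be the uniform density. By Scheff\'e's lemma, $\EE\{\GM(\bs)\}\to\int m\kappa_{\bs,b_0}$, and this limit is continuous in $\bs\in\Sd$. By Fatou's lemma, it equals $m(\bs)$ almost everywhere, hence everywhere. This is impossible at a maximizer of $m$, because the kernel is positive on $\Int(\Sd)$ and $m$ is nonconstant. Thus $b\to0$.

By Lemma~\ref{lem:kernel}(i), there is a constant $C$ such that $\PP(\|\bxi-\bs\|\le Cb^{1/2})\ge1/2$ for all $\bs$. Let $J(\bs)$ be the number of design points within distance $Cb^{1/2}+h$ of $\bs$. Their total weight is at least $1/2$, so $\sum_iw_i^2(\bs)\ge1/\{4J(\bs)\}$. Moreover, $\int J\ll n(b^{1/2}+h)^d\ll nb^{d/2}+1$. By Jensen's inequality, the integrated variance is $\gg1/(nb^{d/2}+1)$. Hence $nb^{d/2}\to\infty$, which gives $h=\oo(b^{1/2})$.
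\end{proof}

\end{document}
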